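# On the Price of Affinity Bias: Committee Turnover Determines the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A hiring committee favors candidates who resemble its members, and every hire changes the committee. Faw, Caramanis and Hoffmann modeled this loop as a bandit problem in which the bias depends only on the share of the candidate's own group. They left open the cases of candidates with individual features and of committees of bounded size. We treat both, and we let the bias be an unknown function of the committee's average similarity to the candidate along any number of traits.

We determine the minimax regret exponent of every similarity structure. With a growing committee, the regret after $n$ hires is $n^{1-1/(\omega+3)+o(1)}$. Here $\omega$ measures how many times the committee must be turned over before all groups can be compared, and it is given by finitely many linear programs. The exponents that occur are exactly the rational numbers in $[2/3,1]$. The original bias model has contextual regret $\Theta(n^{2/3})$, but if each of $K$ groups has its own bias curve, the regret is $\Theta(n^{(K+1)/(K+2)})$. Term limits remove this dependence on $K$. If every group is equally similar to itself, restricting the committee to the last $M$ hires gives regret $O(n^{2/3}+M)$, and we find the optimal exponent for every $M\ge\log n$.

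## 1 Introduction

Affinity bias is the tendency to rate people more highly when they resemble us. In hiring it reinforces itself, because those who are hired go on to assess later candidates. Faw, Caramanis and Hoffmann [FCH25] captured this loop with *affinity bandits*. Each of $K$ groups is an arm. The learner is scored on the real value of its hires, but it sees that value multiplied by an unknown function of the group's share of the committee. They proved that round-robin elimination has regret $\widetilde O(\sqrt n)$ and nearly optimal instance-dependent regret. It works because, in their model, a balanced committee distorts all groups equally.

That model makes three simplifications. All members of a group have the same expected value, so the goal is to find a best group rather than the best individuals. Nobody ever leaves the committee. Finally, resemblance is all or nothing, although two people may share a language and not a school. Removing the first two simplifications is posed as future work in [FCH25]. The third matters because, without it, a balanced committee need not treat the groups equally. We remove all three and ask:

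*Given who resembles whom, what does it cost to learn to hire as an unbiased committee would?*

Two groups can be compared only through committees that are equally similar to them. The learner must assemble these committees by hiring. If nobody leaves, reducing a group's share from a constant to $\varepsilon$ multiplies the size of the committee by about $1/\varepsilon$. We call this a *turnover*. We show that the least number of turnovers needed, which can be fractional, determines the regret exponent.

### 1.1 Main contributions

**A classification of all similarity structures.** Each structure has a *turnover number* $\omega$, which is rational or infinite. With a growing committee, the minimax contextual regret is $n^{\alpha+o(1)}$, where
$$\alpha=1-\frac1{\omega+3}.$$
Every rational $\alpha\in[2/3,1]$ occurs. The exponent can tend to $1$ with $K$ even when similarity is symmetric and all groups share one bias function.

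**The value of term limits.** Suppose every group is equally similar to itself, and the committee consists of the last $M\ge\log n$ hires. The minimax regret is then $n^{2/3}+\min\{M,n^\alpha\}$, up to a factor $n^{o(1)}$.

**A lower bound against adaptive steering.** The learner chooses which committees to build, so no single pair of environments need fool every learner. We construct a family of $n^{o(1)}$ perturbations that covers every way of steering the committee.

**Consequences without contexts.** In the $K$-armed setting, the optimal error in identifying the best group is $n^{-1/(\omega+2)+o(1)}$. With group-specific bias curves, the minimax regret is $n^{K/(K+1)+o(1)}$, in place of the $\widetilde O(\sqrt n)$ of [FCH25].

### 1.2 Related works

The closest work is [FCH25]. Its lower bound already uses the fact that raising the shares of several groups in succession has a compounding cost. There the compounding affects a factor depending on $K$; here it sets the exponent of $n$. Other models of self-reinforcing feedback include positive externalities [SBJ18] and evolving states [KPPT23].

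Gaucher, Carpentier and Giraud [GCG22] obtain $\widetilde\Theta(n^{2/3})$ worst-case regret for linear bandits with a fixed additive group bias. Our $n^{2/3}$ term has the same cause, namely that estimating the bias requires costly actions. Their bias does not depend on past actions. For bounded committees we use the device of repeating an action until it fills the memory, as in weighted tallying bandits [MILS23].

Our classification is in the spirit of the one for finite partial monitoring, where the only rates are $0$, $n^{1/2}$, $n^{2/3}$ and $n$ [BFPRS14]. Lattimore [Lat22] showed that games with infinitely many outcomes realize every exponent in $[1/2,1]$, also up to subpolynomial factors. In those games, what an action reveals does not depend on earlier actions. Our formula for $\omega$ describes points of a polytope by the orders of magnitude of their coordinates, an idea from tropical geometry (see [AKW06]).

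## 2 Problem Setting

There are $K\ge2$ groups. At each time $t\le n$, the learner sees a *slate* $X_t=(X_{t,i})_{i\in[K]}$, with one feature vector $X_{t,i}\in\mathbb R^d$ per group. Slates are i.i.d. from an unknown law. The real value of the candidate from group $i$ is $\langle\theta_i,X_{t,i}\rangle$, with $\theta_i$ unknown. The learner hires from group $A_t$, and its regret is
$$R(n)=\mathbb E\sum_{t=1}^n\Big(\max_i\langle\theta_i,X_{t,i}\rangle-\langle\theta_{A_t},X_{t,A_t}\rangle\Big).$$

A list starts with at most $t_0$ people, including at least one from each group. The initial list is unknown, and each hire is appended to it. The *committee* at time $t$ consists of the last $M$ people on the list before the $t$-th hire, or the whole list if it is shorter. The case $M=\infty$ is the growing committee. We write $p_t$ for the vector of group shares on the committee. It lies in the probability simplex $\mathcal P$.

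**Assumption 2.1 (Feedback model).** The learner knows a *similarity structure* $s=(s_{ij})$. The vector $s_{ij}\in[-1,1]^D$ describes the similarity of a candidate from group $i$ to an assessor from group $j$. Let $\phi_i(p)=\sum_jp(j)s_{ij}$, and assume that the maps $\phi_i$ are not all identical. The learner observes
$$Y_t=\langle\theta_{A_t},X_{t,A_t}\rangle\, f\big(\phi_{A_t}(p_t)\big)+\xi_t ,$$
where $\xi_t$ is centered and $1$-subGaussian given the past, $X_t$ and $A_t$. The unknown function $f:[-1,1]^D\to[c_0,1]$ is $L$-Lipschitz and nondecreasing in each coordinate. Moreover,
$$\|X_{t,i}\|_2\le1,\qquad \|\theta_i\|_2\le1,\qquad \mathbb E X_{t,i}X_{t,i}^\top\succeq c_0I,\qquad \mu_i:=\mathbb E\langle\theta_i,X_{t,i}\rangle\ge c_0 .$$

Fix $L>0$, $c_0\in(0,1/5]$ and $t_0\ge K$. Let $R^*(n,M)$ be the minimax regret over all such environments, for policies that know $n$ and $M$.

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $s,L,c_0,t_0$. Distances in $\mathbb R^D$ use the sup norm $\|\cdot\|$, so $\|\phi_i(p)-\phi_i(q)\|\le\|p-q\|_1$. For nonzero $x\in\mathbb R_{\ge0}^K$ we write $|x|=\sum_kx(k)$ and $\bar x=x/|x|$. Inequalities between vectors are coordinatewise.

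**Examples of the feedback model:**

**(i) One similarity score.** Take $D=1$ and $s_{ii}=1>s_{ij}$ for $j\ne i$. The choice $s_{ij}=\mathbb 1\{i=j\}$ gives the bias $f(p_t(i))$ of [FCH25]. Taking also $d=1$ and $X_{t,i}=1$ gives their $K$-armed problem.

**(ii) Trait matching.** There are $K$ binary traits, and only group $k$ has trait $k$. Let $s_{ij}(k)=1$ if groups $i$ and $j$ agree on trait $k$, and $0$ otherwise. Then $\phi_i(p)$ lists the fraction of the committee that agrees with the candidate on each trait.

**(iii) Group-specific curves.** Let $\phi_i(p)=\mathbf 1-(1-p(i))e_i$. The bias for group $i$ is then $f_i(p_t(i))$, where the curves $f_i$ are unrelated except that they agree at $1$. Any such nondecreasing Lipschitz curves arise, from $f(z)=\min_if_i(z(i)_+)$.

**(iv) A three-group example.** Let $K=D=3$, with $\phi_1(p)=\mathbf 1-(p(2),p(3),0)$, $\phi_2(p)=\mathbf 1$ and $\phi_3(p)=\mathbf 1-(p(1),0,p(2))$.

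We call $s$ *reflexive* if all the $s_{ii}$ equal one vector $s_*$. All four examples are reflexive.

## 3 What makes the problem hard?

**Groups must be compared through matched committees.** Feedback from group $i$ reveals $\theta_i$ only up to an unknown factor. To compare the factors of groups $i$ and $j$, the learner needs compositions $p,q$ with $\|\phi_i(p)-\phi_j(q)\|\le\varepsilon$. We call such a pair an *$\varepsilon$-bridge* between $i$ and $j$, and an *exact* bridge if $\varepsilon=0$. In [FCH25], the balanced committee bridges all groups at once. In example (ii), a bridge requires committees drawn almost entirely from the two groups being compared.

**Earlier committees obstruct later ones.** In a growing committee, head counts never decrease. The next definition measures the cheapest way to connect all groups under this constraint. One unit of $x$ stands for about $\varepsilon^{-2}$ people, the sample size needed for accuracy $\varepsilon$.

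**Definition 3.1 (Tour).** An *$\varepsilon$-tour* is a sequence of *stops* $(i_1,x_1),\dots,(i_m,x_m)$ in $[K]\times\mathbb R^K_{\ge0}$ such that:

1. $x_1\le\dots\le x_m$, and $x_a(i_a)\ge1$ for every $a$;
2. the graph on $[K]$ that joins $i_a$ to $i_b$ whenever $\|\phi_{i_a}(\bar x_a)-\phi_{i_b}(\bar x_b)\|\le\varepsilon$ is connected.

Its *length* is $|x_m|$. Let $\Lambda(\varepsilon)$ be the infimum of the lengths of $\varepsilon$-tours.

**Theorem 3.2 (The turnover number).** *Either there is no $\varepsilon$-tour for small $\varepsilon$, in which case we set $\omega=\infty$, or there is a rational $\omega\ge0$ such that*
$$\Lambda(\varepsilon)\asymp\varepsilon^{-\omega}\qquad(0<\varepsilon\le1).$$
*In the second case, $\omega$ is the least value of finitely many explicit linear programs. Every nonnegative rational occurs, as does $\infty$. Reflexive structures have $\omega\le K-1$. The examples have the following values.*

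| Structure | $\omega$ | $\alpha=1-1/(\omega+3)$ |
|---|---|---|
| (i) One similarity score | $0$ | $2/3$ |
| (ii) Trait matching | $\lceil K/2\rceil-1$ | $1-1/(\lceil K/2\rceil+2)$ |
| (iii) Group-specific curves | $K-1$ | $1-1/(K+2)$ |
| (iv) Three-group example | $1/2$ | $5/7$ |

The proof is in Appendix A. Example (iv) shows where fractions come from. Growing the committee by a factor $\varepsilon^{-1/2}$ lowers one share from $1$ to $\sqrt\varepsilon$ and, at the same time, another from $\sqrt\varepsilon$ to $\varepsilon$.

## 4 Regret upper bounds for an unknown bias function

The algorithm walks a short tour, passes a common scale along its bridges, and then hires on corrected values.

> **Algorithm 1: Tour, calibrate, commit.**
>
> *Input:* an $\varepsilon$-tour with $m\le2K-2$ stops. Let $N=\lceil\varepsilon^{-2}\rceil$ and $z_a=2^aNx_a$.
>
> 1. Move a point along the polygonal path $0,z_1,2z_1,z_2,2z_2,\dots,z_m,2z_m$. Whenever its $k$-th coordinate reaches a new integer, hire from group $k$, whatever the slate. Break ties in a fixed order.
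> 2. Let $I_a$ be the first $N$ rounds in which group $i_a$ is hired on the segment $(z_a,2z_a]$. Let $\hat g_a$ be the average of $Y_t$ over $I_a$, clipped to $[c_0^2,1]$. Let $\hat\beta_a$ minimize $\big\|\sum_{t\in I_a}X_{t,i_a}(Y_t-\langle\beta,X_{t,i_a}\rangle)\big\|_2$ over the unit ball.
> 3. Set $\hat\rho_1=1$. Along a spanning tree of bridges $(a,b)$, set $\hat\rho_{i_b}=\hat\rho_{i_a}\hat g_b/\hat g_a$.
> 4. For each group $i$, pick a stop $a$ with $i_a=i$ and set $\hat\theta_i=\hat\rho_i\hat\beta_a/\hat g_a$. In every remaining round, hire a maximizer of $\langle\hat\theta_i,X_{t,i}\rangle$.

The unknown value of $f$ nearly cancels in each ratio $\hat g_b/\hat g_a$. Hence $\hat\theta_i$ estimates $\theta_i/\mu_1$, on a scale common to all groups. The tour takes $O(\varepsilon^{-2-\omega})$ rounds, and each later round costs $O(\varepsilon)$. Balancing these terms gives the following result, proved in Appendix B.

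**Theorem 4.1 (Upper bound).** *If $\omega<\infty$, then $R^*(n,\infty)\le Cn^\alpha$. If $s$ is reflexive, then for every $M\ge1$,*
$$R^*(n,M)\le C\big(n^{2/3}+\min\{M,n^\alpha\}\big).$$
*For reflexive $s$ and $M=\infty$, regret $Cn^{(K+1)/(K+2)}$ is attainable without knowing $s$.*

The proof does not use monotonicity of $f$, and it uses $f\ge c_0$ only at the stops. It therefore also covers the polynomial bias functions of [FCH25].

## 5 Minimax lower bound

The next theorem holds against all adaptive, randomized policies. Its proof uses one-dimensional features and Gaussian noise.

**Theorem 5.1 (Lower bound).** *Let $n\ge2$ and $1\le M\le\infty$. If $\omega=\infty$, then $R^*(n,M)\ge cn$. Otherwise,*
$$R^*(n,M)\ge c\Big(n^{2/3-C/M}+\min\big\{M,\;n^\alpha e^{-C\sqrt{\log n}}\big\}\Big).$$
*The factor $e^{-C\sqrt{\log n}}$ can be omitted when $\omega=0$, and in example (iii).*

**Corollary 5.2 (Comparison of Theorems 4.1 and 5.1).**

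1. *For every similarity structure, $R^*(n,\infty)=n^{\alpha+o(1)}$. The exponents that occur are exactly $\mathbb Q\cap[2/3,1]$.*
2. *For reflexive $s$ and $M=\lceil n^\zeta\rceil$ with $\zeta>0$, the exponent is $\max\{2/3,\min\{\zeta,\alpha\}\}$.*
3. *For all $M\ge\log n$, the minimax regret is $\Theta(n^{2/3})$ in example (i), and $\Theta\big(n^{2/3}+\min\{M,n^{(K+1)/(K+2)}\}\big)$ in example (iii).*

### 5.1 Proof sketch

We outline the argument for the term $n^\alpha$. The complete proof is in Appendix C.

**Step 1: Hiding a change of value inside the bias.** Suppose that no $\varepsilon$-bridge seen by the learner joins a set $S$ of groups to its complement. Raise the values in $S$ by a factor $1+c\varepsilon$, and lower $f$ by the same factor wherever $S$ was observed. The feedback is unchanged, but the right decision on a close slate is affected.

**Step 2: Steering must happen early.** We choose slates on which each group often has the clearly best candidate. A policy with regret $R$ must usually hire that candidate. After $O(R)$ rounds, every group therefore holds a constant share. All turnovers must be completed before then.

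**Step 3: Few perturbations suffice.** The perturbation in Step 1 depends on the learner's random trajectory, whereas an environment must be fixed in advance. We round all head counts to powers of $B$. There are only $e^{O(\log n/\log B)}$ rounded trajectories. Any bridges consistent with the same rounded trajectory can be merged into a single tour, at a cost of $B^{O(K)}$ in length. Hence, if $R$ is too small, one perturbation works for all trajectories with the same rounding.

**Step 4: Balancing.** The choice $B=e^{\sqrt{\log n}}$ makes both losses subpolynomial.

## 6 The setting without contexts

Now restrict to $d=1$, $X_{t,i}=1$ and $M=\infty$, as in [FCH25]. The *simple regret* of a policy that recommends a group $\hat\imath$ after $n$ hires is $\mathbb E[\max_i\mu_i-\mu_{\hat\imath}]$.

**Theorem 6.1.** *Let $\omega<\infty$. Without contexts, the minimax simple regret is $n^{-1/(\omega+2)+o(1)}$, and the minimax regret is at least $n^{1-1/(\omega+2)-o(1)}$. For reflexive $s$, a policy that does not know $s$ has regret $O\big(n^{K/(K+1)}(\log n)^{1/(K+1)}\big)$. In particular, the minimax regret in example (iii) is $n^{K/(K+1)+o(1)}$.*

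The proof is in Appendix D. It follows that $\widetilde O(\sqrt n)$ regret is impossible whenever $\omega>0$.

## Discussion and limitations

When bias depends only on the share of one's own group, a temporary period of equal hiring attains the optimal rate, even if the goal is to hire the best individuals. With several traits, or with group-specific curves, equal representation no longer yields comparable assessments. The cost of correcting the bias is then governed by how quickly old members lose their influence. For reflexive structures, a term limit of at most $n^{2/3}$ hires restores regret $O(n^{2/3})$.

Some gaps remain. For general structures, our bounds differ by a factor $e^{O(\sqrt{\log n})}$, and we have not optimized the dependence of constants on $K$. For reflexive structures and constant $M$, we only place the exponent between $2/3-C/M$ and $2/3$. Without contexts, we only place the regret exponent of a general structure between $1-1/(\omega+2)$ and $1-1/(\omega+3)$. We also assume a known horizon, and applicant pools that do not react to the committee.

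## Appendix A. The turnover number: proof of Theorem 3.2

### A.1 The linear programs

Let $P_{ij}=\{(p,q)\in\mathcal P^2:\phi_i(p)=\phi_j(q)\}$ be the polytope of exact bridges. Let $G$ be the graph on $[K]$ whose edges are the pairs with $P_{ij}\neq\emptyset$. By compactness, for small $\varepsilon$, an $\varepsilon$-bridge between distinct groups exists only along an edge of $G$. So $\omega=\infty$ if $G$ is disconnected, as happens when the $\phi_i$ are distinct constants. Assume from now on that $G$ is connected.

A *plan* consists of:

- a spanning tree of $G$;
- for each tree edge $\{i,j\}$, numbers $u_v\in[0,1]$ indexed by the vertices $v$ of $P_{ij}$, with $\min_vu_v=0$;
- an ordering $a=1,\dots,m$ of the $m=2K-2$ ends of the tree edges, and real numbers $y_1,\dots,y_m$ satisfying (1) below.

End $a$ belongs to a group $i_a$. For a vertex $v=(p,q)$ of the polytope of its edge, let $v^a\in\{p,q\}$ be the component belonging to $i_a$. Put
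$$w_a(k)=\min\big(\{1\}\cup\{u_v:v^a(k)>0\}\big).$$
We require, for all $a$ and $k$,
$$y_a\ge w_a(i_a),\qquad y_{a+1}-w_{a+1}(k)\ge y_a-w_a(k)\quad(a<m).\tag{1}$$
Define $\omega$ as the minimum of $y_m$ over all plans.

Fix the tree, the ordering of the ends, and the order of the $u_v$ on each edge. Each $w_a(k)$ is then a specified variable or the constant $1$, and we obtain a linear program with integer coefficients. It is feasible (take $y_a=a$) and bounded below by $0$. Hence the minimum $\omega$ is attained and is rational.

We now show $\Lambda(\varepsilon)\asymp\varepsilon^{-\omega}$. Suppose that $\lambda$ is a probability vector on the vertices of $P_{ij}$, and that
$$\varepsilon^{u_v}=\max\{\varepsilon,\ \lambda_v/\max\lambda\}.\tag{2}$$
Both $\max\lambda$ and the nonzero coordinates of vertices are bounded below. Therefore
$$\sum_v\lambda_vv^a(k)+\varepsilon\asymp\varepsilon^{w_a(k)}.\tag{3}$$

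**From a plan to a tour.** Take an optimal plan, and choose $\lambda_v\propto\varepsilon^{u_v}$ on each edge. Then (2) holds. Let
$$q_a=\sum_v\lambda_vv^a,\qquad \tilde q_a=\Big(1-\frac\varepsilon4\Big)q_a+\frac{\varepsilon}{4K}\mathbf 1.\tag{4}$$
The $q_a$ form exact bridges along the tree, and $\|\tilde q_a-q_a\|_1\le\varepsilon/2$. So the $\tilde q_a$ form $\varepsilon$-bridges. By (3), $\tilde q_a(k)\asymp\varepsilon^{w_a(k)}$. For a large constant $C_1$, (1) shows that the vectors $x_a=C_1^a\varepsilon^{-y_a}\tilde q_a$ are nondecreasing and satisfy $x_a(i_a)\ge1$. This is an $\varepsilon$-tour with $2K-2$ stops and length $C_1^m\varepsilon^{-\omega}$.

**From a tour to a plan.** Since $\Lambda\ge1$, we may assume that $\varepsilon$ is small. Given an $\varepsilon$-tour, keep a spanning tree of its bridges. List the $m$ ends in tour order, repeating stops if needed.

Hoffman's theorem [Hof52] states that the distance from a point to the solution set of a feasible linear system is at most a constant times its largest constraint violation. The constant depends only on the system. So each retained bridge is within $C\varepsilon$ of a point $\sum_v\lambda_vv$ of its polytope. Define $u_v$ by (2). Then (3) gives $\bar x_a(k)+\varepsilon\asymp\varepsilon^{w_a(k)}$.

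Define $y_a$ by $\varepsilon^{-y_a}=C_1^a|x_a|$. With implied constants independent of $C_1$,
$$\varepsilon^{-(y_a-w_a(k))}\asymp C_1^a\big(x_a(k)+\varepsilon|x_a|\big).$$
The bracket is nondecreasing in $a$, and it is at least $1$ when $k=i_a$. Thus (1) holds for large $C_1$, and $C_1^m|x_m|\ge\varepsilon^{-\omega}$. ∎

### A.2 The examples

Throughout, $\varepsilon$ is small. We use two rules.

**Lower rule.** In a tour, $|x_1|\ge1$. If a set of groups has total share at least $\beta$ at one stop and at most $\beta'$ at a later stop, then $|x|$ grows by a factor of at least $\beta/\beta'$ between them.

**Upper rule.** Consider a bounded number of pairs $(i_a,q_a)$ whose exact bridges connect all groups. Suppose that $q_a(i_a)\ge c$, and that
$$q_{a+1}+\varepsilon\mathbf 1\ge c\,\varepsilon^{\tau_a}q_a$$
for some *costs* $\tau_a\ge0$. Then $\Lambda(\varepsilon)\le C\varepsilon^{-\sum\tau_a}$. To see this, define $\tilde q_a$ as in (4) and take $x_a=C_1^a\varepsilon^{-\tau_1-\dots-\tau_{a-1}}\tilde q_a$. Note that cost $1$ is always allowed.

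For reflexive $s$, the pairs $(1,e_1),\dots,(K,e_K)$ give $\omega\le K-1$. The resulting tour does not depend on $s$.

**Example (i).** Fix $z<1$ close to $1$. Each $\phi_i$ takes the value $z$ at a point strictly between $e_i$ and the uniform vector. These points have full support, so all costs can be $0$.

**Example (ii).** Coordinate $i$ of $\phi_i(p)$ is $p(i)$, and coordinate $k\neq i$ is $1-p(k)$. Split the groups into pairs, with one left over if $K$ is odd. For a pair $\{i,j\}$, use $(i,e_i)$, and then both groups at $(e_i+e_j)/2$. For a leftover group $i$, use $(i,e_i)$. The steps within a pair have cost $0$, so $\omega\le\lceil K/2\rceil-1$.

Conversely, an $\varepsilon$-bridge $(p,q)$ between $i\ne j$ has $p(i)+q(i)\ge1-\varepsilon$ and $p(j)+q(j)\ge1-\varepsilon$. Both of its ends therefore give total share at most $2\varepsilon$ to the other groups. Hence each group $i$ has a stop $a(i)$ at which its share is at least $1/3$ and at most one other group has share above $2\varepsilon$. Relabel the groups so that $a(1)\le\dots\le a(K)$. At stop $a(k+2)$, one of the groups $k,k+1$ has share at most $2\varepsilon$, while its coordinate is at least $|x_{a(k)}|/3$. So $|x_{a(k+2)}|\ge|x_{a(k)}|/(6\varepsilon)$, which gives $\omega\ge\lceil K/2\rceil-1$.

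**Example (iii).** An $\varepsilon$-bridge $(p,q)$ between $i\ne j$ has $p(i),q(j)\ge1-\varepsilon$. Every group therefore has share at least $1-\varepsilon$ at some stop. The lower rule gives $\omega\ge K-1$.

**Example (iv).** Put $\lambda=\sqrt\varepsilon$, and use
$$(1,e_1),\quad\big(1,(1-\lambda,\lambda,0)\big),\quad\big(3,(\lambda,0,1-\lambda)\big),\quad(2,\mathbf 1/3).$$
The costs are $0,\frac12,0$, so $\omega\le1/2$.

For the converse, suppose first that groups $1$ and $3$ are both bridged to group $2$. Each then has share at least $1-2\varepsilon$ at some stop, so the length is at least $c/\varepsilon$. Otherwise there is a bridge $(p,q)$ between $1$ and $3$, with $p(3),q(2)\le\varepsilon$ and $q(1)\le p(2)+\varepsilon$. If the stop of group $3$ comes first, then $p(3)\le\varepsilon$ forces length at least $1/\varepsilon$. If not, let $\lambda\le1$ now denote the ratio of the sizes of the two stops, so that $q\ge\lambda p$. Then $p(2)\le\varepsilon/\lambda$ and $p(1)\le2\varepsilon/\lambda^2$. Summing the shares gives $1\le4\varepsilon/\lambda^2$, so the length is at least $1/(2\sqrt\varepsilon)$. ∎

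### A.3 Every rational occurs

Example (i) gives $0$. Write a positive rational as $b+\ell/\kappa$, with integers $b\ge0$ and $1\le\ell\le\kappa$. The groups are a filler $\mathsf o$, chain groups $\mathsf c_1,\dots,\mathsf c_\kappa$, clock groups $\mathsf t_1,\dots,\mathsf t_{2\ell}$, and outsiders $\mathsf u_1,\dots,\mathsf u_b$. Let $\beta=1/(2K)$. A composition is *at clock $r$* if it gives share $\beta$ to each of $\mathsf t_1,\dots,\mathsf t_r$, and share $0$ to the other clock groups and to all outsiders.

The groups $\mathsf t_2,\mathsf t_4,\dots,\mathsf t_{2\ell}$ and the outsiders are *special*. The others are *ordinary*. Each $\phi_i(q)$ has two blocks, the first indexed by the groups other than $\mathsf o$.

- For an ordinary group, the first block copies $q$ and the second is zero.
- For $\mathsf t_{2g}$, the first block has $\beta$ in position $\mathsf c_1$, has $q(\mathsf c_k)$ in position $\mathsf c_{k+1}$, and has the clock-$(2g-1)$ values elsewhere. The second block lists $q(\mathsf c_\kappa)$ and the deviations of the clock and outsider shares of $q$ from their clock-$2g$ values.
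- For $\mathsf u_j$, the first block is the constant $j\beta e_{\mathsf c_1}$ and the second is $(1-q(\mathsf u_j),0,\dots,0)$.

These maps are affine with coordinates in $[-1,1]$, so they come from the structure $s_{ij}=\phi_i(e_j)$.

**Upper bound.** Let $\lambda=\varepsilon^{1/\kappa}$. Let $p^g$ be at clock $2g-1$, with $p^g(\mathsf c_k)=\beta\lambda^{k-1}$. Let $q^g$ be at clock $2g$, with $q^g(\mathsf c_k)=\beta\lambda^k$ for $k<\kappa$ and $q^g(\mathsf c_\kappa)=0$. In both, the filler takes the remaining share, which is at least $1/2$. Use the following pairs, in order:

1. $(\mathsf o,(1-j\beta)e_{\mathsf o}+j\beta e_{\mathsf c_1})$, for $j=1,\dots,b$;
2. $(\mathsf o,p^g)$ and then $(\mathsf t_{2g},q^g)$, for $g=1,\dots,\ell$;
3. each ordinary group, at the uniform composition on the non-outsiders;
4. $(\mathsf u_j,e_{\mathsf u_j})$, for $j=1,\dots,b$.

Every group is exactly bridged to $\mathsf o$. Each step from $p^g$ to $q^g$ costs $1/\kappa$, each step into an outsider costs $1$, and all other steps cost $0$. So $\omega\le b+\ell/\kappa$.

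**Lower bound.** The first blocks of distinct special groups differ by at least $\beta$. In an $\varepsilon$-tour, each special group is therefore bridged to an ordinary one. The bridge of $\mathsf t_{2g}$ supplies two *clock stops*, whose clock and outsider shares are within $\varepsilon$ of clocks $2g-1$ and $2g$. The bridge of $\mathsf u_j$ supplies an *outsider stop*, where $\mathsf u_j$ has share at least $1-\varepsilon$.

List these $2\ell+b$ stops in tour order. By the lower rule, each step into or out of an outsider stop multiplies the size by at least $c/\varepsilon$. If the clock stops are not consecutive, there are at least $b+1$ such steps, which suffices. Otherwise there are $b$ such steps. If the clock stops are consecutive but out of order, some clock group's share falls from at least $\beta-\varepsilon$ to at most $\varepsilon$. This gives one more factor $c/\varepsilon$, which again suffices.

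It remains to treat consecutive clock stops in increasing order. Let $(p,q)$ be the bridge of $\mathsf t_{2g}$, and let $\lambda\le1$ be the ratio of the sizes of its stops. Then $q\ge\lambda p$, and
$$p(\mathsf c_1)\ge\beta-\varepsilon,\qquad p(\mathsf c_{k+1})\ge q(\mathsf c_k)-\varepsilon\ge\lambda p(\mathsf c_k)-\varepsilon.$$
It follows that $\varepsilon\ge q(\mathsf c_\kappa)\ge\beta\lambda^\kappa-\kappa\varepsilon$, so $1/\lambda\ge c\varepsilon^{-1/\kappa}$. The $\ell$ bridges occupy disjoint steps. Hence the length is at least $c\varepsilon^{-b-\ell/\kappa}$. ∎

## Appendix B. Upper bounds: proof of Theorem 4.1

First let $M=\infty$. Run Algorithm 1 on a tour of length $O(\varepsilon^{-\omega})$ from Appendix A.1. Its path is nondecreasing, since $2z_a\le z_{a+1}$. Step 1 takes at most $2|z_m|=O(\varepsilon^{-2-\omega})$ rounds. The sets $I_a$ exist because $z_a(i_a)\ge2N$, and they are deterministic.

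**The committee is close to the intended one.** For $t\in I_a$, the vector of head counts is within $K+t_0$ in $\ell_1$ of a point $z$ on the segment $[z_a,2z_a]$. Hence
$$\|p_t-\bar x_a\|_1\le2(K+t_0)/|z|\le C/N.$$
Write $i=i_a$ and $f_a=f(\phi_i(\bar x_a))$. For $t\in I_a$ we obtain
$$Y_t=f_a\langle\theta_i,X_{t,i}\rangle+\xi_t+O(1/N).$$

**The local estimates are accurate.** We have $f_a\mu_i\in[c_0^2,1]$, so a second-moment bound gives $\mathbb E|\hat g_a-f_a\mu_i|\le C\varepsilon$.

Let $\hat\Sigma$ and $\hat b$ be the averages over $I_a$ of $X_{t,i}X_{t,i}^\top$ and $X_{t,i}Y_t$. Let $\Sigma=\mathbb E\hat\Sigma$ and $\beta_a=f_a\theta_i$. Both $\beta_a$ and $\hat\beta_a$ lie in the unit ball, and $\hat\beta_a$ minimizes $\|\hat\Sigma\beta-\hat b\|_2$ there. Therefore
$$c_0\|\hat\beta_a-\beta_a\|_2\le\|\Sigma(\hat\beta_a-\beta_a)\|_2\le2\|\hat\Sigma-\Sigma\|_F+2\|\hat\Sigma\beta_a-\hat b\|_2 .$$
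Up to $O(1/N)$, each norm on the right is that of an average of $N$ martingale differences with bounded second moments. Thus $\mathbb E\|\hat\beta_a-\beta_a\|_2\le C\varepsilon$.

**The scales agree.** The estimate $\hat\theta_i$ is a $C$-Lipschitz function of $(\hat g_a,\hat\beta_a)_{a\le m}$, because every $\hat g_a$ lies in $[c_0^2,1]$. Evaluate this function at $(f_a\mu_{i_a},\beta_a)_{a\le m}$. The result is $\theta_i/\mu_1$ times a product of at most $K-1$ ratios $f_b/f_a$, one for each bridge on the tree path from $1$ to $i$. Each ratio is $1+O(\varepsilon)$. Hence $\mathbb E\|\mu_1\hat\theta_i-\theta_i\|_2\le C\varepsilon$.

**Regret.** A round of Step 1 costs at most $2$. A round of Step 4 costs at most $2\max_i\|\mu_1\hat\theta_i-\theta_i\|_2$. So
$$R(n)\le C(\varepsilon^{-2-\omega}+n\varepsilon),$$
also when the horizon ends during Step 1. Taking $\varepsilon=n^{-1/(\omega+3)}$ proves the first claim. The same argument, with the tour of length $O(\varepsilon^{-(K-1)})$ from Appendix A.2 and $\varepsilon=n^{-1/(K+2)}$, proves the last claim.

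**Bounded committees.** Let $s$ be reflexive. If $M$ is at least $t_0$ plus the duration of Step 1, nothing above changes, since Step 4 ignores feedback. Otherwise $M\le Cn^\alpha$. In that case take $\varepsilon=n^{-1/3}$, and replace Step 1 by hiring from each group for $M+N$ consecutive rounds. In the last $N$ rounds of each block, the bias is exactly $f(s_*)$. Use these rounds as the sets $I_a$. The same analysis gives regret $C(M+n^{2/3})$. ∎

## Appendix C. Lower bound: proof of Theorem 5.1

Fix a policy, and let $R\le2n$ be its worst-case regret. All environments below have $d=1$, standard Gaussian noise, and one initial member per group. Let $T_t$ be the vector of head counts of the whole list before the $t$-th hire. The committee then has size $M_t=\min\{M,K+t-1\}$.

### C.1 Hiding a change of value

A slate is *close* if all its features equal $1$. It is *clear for $k$* if group $k$ has feature $1$ and the others have feature $1/2$. We use only laws supported on these slates.

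Let $\gamma=\min\{L,1\}/(8D)$. Given a slate law, the base environment has $\theta_i=1/2$ for all $i$, and
$$f_0(z)=\frac12+\gamma\sum_{k=1}^Dz(k)\in\Big[\frac38,\frac58\Big].$$
Write $\mathbb P_0$ for the law of the interaction in this environment. A *mistake* is a hire from outside group $k$ on a slate that is clear for $k$. Each mistake costs $1/4$, so the expected number of mistakes under $\mathbb P_0$ is at most $4R$.

For $0<\varepsilon\le1$, an *$\varepsilon$-separator* is a pair $(S,h)$, where $\emptyset\ne S\subsetneq[K]$ and $h:\mathbb R^D\to[0,1]$ is $(1/\varepsilon)$-Lipschitz. Round $t$ is *revealing* for it if $h(\phi_{A_t}(p_t))\ne\mathbb 1\{A_t\in S\}$.

**Lemma C.1.** *Fix a slate law, an $\varepsilon$-separator and $Q\ge1$. Suppose that, with $\mathbb P_0$-probability at least $\rho$, there are at most $Q$ revealing rounds and at least $n'$ close slates. Then*
$$R\ge c\rho^2n'\min\{\varepsilon,Q^{-1/2}\}.$$

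*Proof.* Let $\delta=\gamma\min\{\varepsilon,Q^{-1/2}\}\le1/8$. For $\sigma=\pm1$, keep the slate law and set
$$\theta_i=\tfrac12e^{\sigma\delta\mathbb 1\{i\in S\}},\qquad f=f_0e^{-\sigma\delta h}.$$

We check Assumption 2.1. The function $\delta h$ is $\gamma$-Lipschitz, and $\log f_0$ increases at rate at least $\gamma$ in each coordinate. So $f$ is nondecreasing. Its Lipschitz constant is at most $2e^{1/8}\gamma D\le L$, and its values lie in $[1/5,1]$. Finally, $\mathbb EX_{t,i}^2\ge1/4$ and $\mu_i\ge e^{-1/8}/4>1/5$. Write $\mathbb P_\sigma$ for the resulting law.

On the given event, at least $n'/2$ close slates lead to hires in $S$, or at least $n'/2$ lead to hires outside $S$. One of these two sub-events, call it $E$, has $\mathbb P_0(E)\ge\rho/2$. Take $\sigma=-1$ in the first case and $\sigma=1$ in the second. Each of those hires then costs at least $\delta/3$, so $R\ge\mathbb P_\sigma(E)\,n'\delta/6$.

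Let $d_t$ be the mean feedback at time $t$ in the base environment minus that in environment $\sigma$. The ratio of these means is $\exp\big(\sigma\delta(h(\phi_{A_t}(p_t))-\mathbb 1\{A_t\in S\})\big)$. So $d_t=0$ unless $t$ is revealing, and $|d_t|\le\delta$ always. On $E$, therefore, $V:=\sum_td_t^2\le1$.

Under $\mathbb P_\sigma$, the likelihood ratio is $Z=d\mathbb P_0/d\mathbb P_\sigma=\exp(\sum_td_t\xi_t-V/2)$. The variable $Z^2e^{-V}=\exp(2\sum_td_t\xi_t-2V)$ is the final value of an exponential martingale, so it has mean $1$. By Cauchy–Schwarz,
$$\mathbb P_0(E)^2\le\mathbb P_\sigma(E)\,\mathbb E_\sigma[Z^2\mathbb 1_E]\le e\,\mathbb P_\sigma(E).$$
The lemma follows. ∎

Take all slates close, $S=\{1\}$, $h=0$, $\varepsilon=1$ and $Q=n$. The lemma gives
$$R\ge c\sqrt n.\tag{5}$$

Now suppose $\omega=\infty$. The graph $G$ of Appendix A.1 is then disconnected; let $S$ be a component. The compact sets $Z_S=\bigcup_{i\in S}\phi_i(\mathcal P)$ and $\bigcup_{i\notin S}\phi_i(\mathcal P)$ are at distance at least some $r\in(0,1]$. With $h(z)=(1-\operatorname{dist}(z,Z_S)/r)_+$, no round is revealing. Taking all slates close and $Q=1$ gives $R\ge cn$. From now on, $\omega<\infty$.

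### C.2 The term $n^{2/3-C/M}$

Since the $\phi_i$ are not all identical, there is a group $k$ for which $S=\{i:s_{ik}=s_{1k}\}$ is not all of $[K]$. Choose $r\in(0,1]$ with $\|s_{ik}-s_{1k}\|\ge3r$ for all $i\notin S$. Let
$$h(z)=\min\big\{1,(2-\|z-s_{1k}\|/r)_+\big\}.$$
Then $(S,h)$ is an $r$-separator, and a round with $\|p_t-e_k\|_1\le r$ is not revealing.

Let a slate be close with probability $\eta=(4n^{1/M})^{-4/r}$, and clear for $k$ otherwise. In a revealing round, more than $rM_t/2$ committee members are from outside group $k$. So one of two cases holds.

**Case 1: more than $rM_t/4$ members are initial members or mistakes.** Let $F$ be the total number of such people, so that $\mathbb E_0F\le K+4R$. Rounds with $M_t<M$ have distinct committee sizes, so at most $4F/r$ of them fall in this case. Each person serves for at most $M$ rounds, so at most $4F/r$ rounds with $M_t=M$ fall in it.

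**Case 2: more than $rM_t/4$ members were hired on close slates.** By a union bound, this has probability at most $2^{M_t}\eta^{rM_t/4}=(2n^{1/M})^{-M_t}$. These probabilities sum to at most $2$ over $t\le n$.

Using (5), the expected number of revealing rounds is at most $CR$. By Markov's inequality, with probability at least $3/4$ it is at most $Q=C'R$, where we take $C'$ large enough that $Q\ge r^{-2}$. If $\eta n\ge16$, Chebyshev's inequality gives at least $\eta n/2$ close slates with probability at least $3/4$. Lemma C.1 then yields $R\ge c\eta n/\sqrt R$. Hence
$$R\ge c(\eta n)^{2/3}\ge c'n^{2/3-C/M}.\tag{6}$$
If $\eta n<16$, then (6) follows from (5).

When $\omega=0$, this finishes the proof. Indeed, (6) gives $R\ge cn^{2/3}$ if $M\ge\log n$, and (5) gives $R\ge cM$ otherwise. From now on, $0<\omega<\infty$.

### C.3 A small family of separators

Let $U=\{p\in\mathcal P:p(k)\ge1/(4K)\text{ for all }k\}$. Call a hiring sequence *$H$-tame* if, in each round, either $p_t\in U$, or $p_t=\bar T_t$ and $|T_t|\le H$.

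**Lemma C.2.** *Let $B\ge2$, $H\ge K$ and $0<\varepsilon\le1$ satisfy*
$$(4KB)^{2K}\max\{1,H\varepsilon^2\}<\Lambda(\varepsilon).\tag{7}$$
*There is a family of at most $J=(K+1)^{K\log_BH}$ $\varepsilon$-separators such that every $H$-tame sequence has at most $K\varepsilon^{-2}$ revealing rounds for some member of the family.*

*Proof.* The *cell* of a vector $T$ of positive integers is $(\lfloor\log_BT(k)\rfloor)_{k\in[K]}$. While $|T_t|\le H$, the distinct cells of $T_1,T_2,\dots$ form a lattice path $\Gamma$ from the origin. Each step raises one coordinate by one, and there are at most $K\log_BH$ steps. So there are at most $J$ possible paths. We construct one separator for each.

Fix $\Gamma$, and define compact sets
$$Z_i=\phi_i(U)\cup\big\{\phi_i(\bar T):\ \operatorname{cell}(T)\in\Gamma,\ |T|\le H,\ T(i)\ge\varepsilon^{-2}\big\}.$$
Join $i$ and $j$ when $\operatorname{dist}(Z_i,Z_j)\le\varepsilon$. We claim that this graph is disconnected.

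Suppose not, and take a spanning tree. Each of its $2K-2$ edge ends has a witness, which is a count vector or a point of $U$. List the count vectors first, as $T^1,\dots,T^b$, in the order of their cells along $\Gamma$. Then $T^a\le BT^{a+1}$, so the vectors
$$x_a=B^a\varepsilon^2T^a\qquad(a\le b)$$
are nondecreasing. Each is at least $1$ in the coordinate of its own group. List the remaining witnesses as $q_{b+1},\dots,q_{2K-2}\in U$, and put
$$x_a=(4KB)^a\max\{1,H\varepsilon^2\}\,q_a\qquad(a>b).$$
Every coordinate of such an $x_a$ is at least $\max\{1,|x_{a-1}|\}$, where $x_0=0$. We have built an $\varepsilon$-tour whose length is at most the left side of (7). This is a contradiction.

Let $S$ be a component of the graph, and let $h(z)=\big(1-\operatorname{dist}(z,\bigcup_{i\in S}Z_i)/\varepsilon\big)_+$. Then $h=\mathbb 1\{i\in S\}$ on $Z_i$, for every $i$. In an $H$-tame sequence with path $\Gamma$, we have $\phi_{A_t}(p_t)\in Z_{A_t}$ unless $T_t(A_t)<\varepsilon^{-2}$. This exception occurs at most $\varepsilon^{-2}$ times per group. ∎

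### C.4 Completing the proof

By (5), we may assume that $n$ is large. Let a slate be close with probability $1/2$, and clear for each group with probability $1/(2K)$. By Hoeffding's inequality and a union bound, there is a constant $C_1$ such that both of the following hold with probability at least $3/4$:

- at least $n/4$ slates are close;
- for every $k$, every interval $I$ of at least $C_1\log n$ rounds contains at least $|I|/(3K)$ slates that are clear for $k$.

By Markov's inequality, there are at most $16R$ mistakes with $\mathbb P_0$-probability at least $3/4$. Let $E_0$ be the intersection of these events, so that $\mathbb P_0(E_0)\ge1/2$.

Put $H=C_2R$. By (5), we can choose $C_2$ so that $H\ge K+C_1\log n$ and $H\ge12K(16R+1)$. On $E_0$, whenever $M_t\ge H$, each group holds at least
$$\frac{M_t-K}{3K}-16R\ge\frac{M_t}{4K}$$
seats, so $p_t\in U$.

If $M<H$, then $R\ge M/C_2$ and we are done. Otherwise, a committee of size below $H$ is the whole list. The hiring sequence is therefore $H$-tame on $E_0$.

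Take $\varepsilon=n^{-1/(\omega+3)}$ and $B=e^{\sqrt{\log n}}$. Then $n\varepsilon=\varepsilon^{-2-\omega}=n^\alpha$. Since $\omega>0$, we have $\Lambda(\varepsilon)>(4KB)^{2K}$ for large $n$. So if (7) fails, then
$$C_2R=H\ge\varepsilon^{-2}\Lambda(\varepsilon)(4KB)^{-2K}\ge cn^\alpha e^{-2K\sqrt{\log n}}.$$

If (7) holds, apply Lemma C.2. Since $H\le2C_2n$, we have $J\le e^{C\sqrt{\log n}}$. By the pigeonhole principle, there is a fixed separator for which, with $\mathbb P_0$-probability at least $1/(2J)$, the event $E_0$ holds and at most $K\varepsilon^{-2}$ rounds are revealing. Lemma C.1 gives
$$R\ge cn\varepsilon/J^2\ge cn^\alpha e^{-2C\sqrt{\log n}}.$$
Together with (6), this proves the general bound.

**Example (iii).** Replace the family of Lemma C.2 by the $K$ separators $(\{i\},h_i)$, where $h_i(z)=\min\{1,|1-z(i)|/\varepsilon\}$. A round is revealing for the $i$-th of these exactly when $A_t=i$ and $p_t(i)>1-\varepsilon$. For small $\varepsilon$, such a round has $p_t\notin U$.

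Suppose that an $H$-tame sequence has more than $\varepsilon^{-2}$ revealing rounds for every $i$. Take the last such round $t$ for each $i$. The stops $(i,\varepsilon^2T_t)$, in time order, form an $\varepsilon$-tour of length at most $H\varepsilon^2$. So either $H\ge\varepsilon^{-2}\Lambda(\varepsilon)$, or the argument above applies with $J=K$. In both cases $R\ge cn^\alpha$. ∎

## Appendix D. Without contexts: proof of Theorem 6.1

**Lower bounds.** All slates are now close, and every hiring sequence is $(n+K)$-tame. For $\omega>0$, take $B=e^{\sqrt{\log n}}$ and $\varepsilon=c(nB^{2K})^{-1/(\omega+2)}$ with $c$ small. Then (7) holds with $H=n+K$ for large $n$. Lemmas C.2 and C.1 give regret at least $cn\varepsilon/J^2$.

For simple regret, repeat the proof of Lemma C.1, splitting the event according to whether $\hat\imath\in S$. This gives the lower bound $c\varepsilon/J^2$. For $\omega=0$, use $h=0$ and $Q=n$ in both arguments.

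**Simple regret, upper bound.** Run Algorithm 1 with $\varepsilon=Cn^{-1/(\omega+2)}$, where $C$ is large enough that Step 1 ends by time $n$. Recommend a maximizer of $\hat\theta_i$. By Appendix B, the simple regret is $O(\varepsilon)$.

**Regret, upper bound.** Let $s$ be reflexive, and put $g_k=f(s_*)\mu_k$. Set
$$\varepsilon=\Big(\frac{\log n}n\Big)^{1/(K+1)},\qquad N=\lceil\varepsilon^{-2}\log n\rceil,\qquad n_0=0,\qquad n_k=2N\lceil2/\varepsilon\rceil^{k-1}.$$
For $1\le k<K$, hire from group $k$ in the rounds $(n_{k-1},n_k]$. Let $\hat g_k$ be the average of its last $N$ observations. Then hire from group $K$. At each time $2^jn_{K-1}$ with $j\ge1$, let $\hat g_{K,j}$ be the average of the last $N$ observations.

In the rounds used for $\hat g_k$, the other groups have total share $O(\varepsilon)$. In those used for $\hat g_{K,j}$, they have total share $O(2^{-j})$. By the subGaussian tail bound, there is a constant $C_3$, not depending on $s$, such that with probability $1-O(1/n)$ all computed estimates satisfy
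$$|\hat g_k-g_k|\le C_3\varepsilon,\qquad|\hat g_{K,j}-g_K|\le C_3(\varepsilon+2^{-j}).$$
The first time that $\hat g_{K,j}+C_3(\varepsilon+2^{-j})<\max_{k<K}\hat g_k$, switch permanently to a maximizer of $\hat g_k$.

On the event above, a switch selects an $O(\varepsilon)$-optimal group. Let $j$ be the last test that group $K$ survives, with $j=0$ if there is none. Its gap is $O(\varepsilon+2^{-j})$, and it is hired at most $\min\{n,2^{j+1}n_{K-1}\}$ times. The total regret is therefore $O(n\varepsilon+n_{K-1})$. Finally, $n_{K-1}=O(\varepsilon^{-K}\log n)=O(n\varepsilon)$.

In example (iii) we have $\omega=K-1$, so this bound matches the lower bound up to $n^{o(1)}$. ∎
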